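# The Convergence Time of Carleman Linearization Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for Carleman linearization guarantee convergence up to a time that is explicit but conservative. We ask whether the exact time can be computed. For a quadratic ODE with rational data, the time up to which the truncations converge geometrically can be approximated from below, by a test that also returns an error bound. Our main result is that nothing more holds in general. We construct one rational quadratic system, with diagonal damping and an energy-conserving nonlinearity, for which every lower semicomputable $T\in[1,\infty]$ is the convergence time of a rational initial state. The truncations converge geometrically before $T$ and are unbounded at every time after $T$. Thus convergence is undecidable, although every real solution decays exponentially. The system has large dimension, and the initial states involved lie on an amplitude threshold.

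**Keywords:** Carleman linearization, polynomial ODEs, error bounds, computable analysis, undecidability.

## 1 Introduction

Carleman's method [6] rewrites a polynomial ODE as an infinite linear system for the Kronecker powers of the state. Discarding the powers above an order $N$, as in [3], leaves a finite linear approximation. For
$$x'=F_1x+F_2x^{[2]},\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
Forets and Pouly [11] proved that the error decays geometrically in $N$ up to the time
$$T^*=\frac1{\|F_1\|}\ln\Big(1+\frac{\|F_1\|}{\|x_0\|\,\|F_2\|}\Big).$$
Their aim was a bound that a computer can evaluate. Further sufficient conditions cover weakly nonlinear dissipative systems [15], analytic vector fields [1], and stable or nonresonant systems [14, 21]. Boreale and Collodi [4] recently sharpened the estimates by keeping track of monomial degrees. It is also known that convergence is governed by singularities in the complex amplitude of the initial state, so it can fail while the real solution decays [9, 18].

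We ask whether these improvements can end in an exact answer. *Is there an algorithm that computes the true convergence time from $F_1$, $F_2$ and $x_0$?* We have not found this question in the literature.

The closest results concern other quantities. Denef and Lipshitz [10] showed that comparing the radius of convergence of a differentially algebraic series with $1$ is undecidable. The lifespan of a solution is lower semicomputable and can be uncomputable for analytic ODEs [13], and its finiteness is undecidable for polynomial ODEs [12]. Polynomial flows on spheres can simulate Turing machines [5].

These results do not settle our question. The convergence time is the least lifespan over a whole complex disc of initial states, so the blow-up of one solution only bounds it from above. The difficulty is to let one solution perform an infinite computation in finite time while preventing earlier singularities everywhere else in the disc.

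Our contributions, for quadratic systems with rational data, are as follows.

- We determine the possible convergence times: they are exactly the lower semicomputable elements of $(0,\infty]$. All those in $[1,\infty]$ occur in a single damped system with an energy-conserving nonlinearity.
- For that system, no algorithm distinguishes convergence time $1$ from convergence time $\infty$. No computable function bounds the required truncation order on all the inputs where the method converges.
- If the quadratic part has no nonzero complex zero, the exact geometric rate on a given interval is computable.

The examples behind the negative results are not stable under a change of amplitude; see Section 4.3.

Section 2 fixes the terminology, and Section 3 recalls the embedding and gives a reduction to quadratic form. The results are stated in Section 4 and proved in Section 5, with two lemmas deferred to the appendices. Section 6 lists open questions.

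## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the supremum norm on $\mathbb C^n$ and the induced matrix norm, $|\cdot|$ for the Euclidean norm, and $\|u\|_T=\sup_{0\le t\le T}\|u(t)\|$. The $j$-th Kronecker power of $x$ is $x^{[j]}$, and $\|x\otimes y\|=\|x\|\|y\|$. The *lifespan* of a real or complex solution is the right endpoint of its maximal real interval of existence.

### 2.2 Computability

Let $E_\nu\subset\mathbb Q$ be the set printed by the $\nu$-th program, $\nu\ge1$. A number in $\mathbb R\cup\{\infty\}$ is *lower semicomputable* if it is the supremum of some $E_\nu$. Such a number need not be computable, Chaitin's halting probability being an example. A property is $\Pi^0_2$ if it can be written as $\forall\exists$ followed by a decidable condition. Whether a program prints infinitely many positive integers is a $\Pi^0_2$-complete problem.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [16]: every computably enumerable subset of $\mathbb Z^3$ is the projection, onto the first three coordinates, of the integer zero set of an integer polynomial.

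### 2.3 Skew systems

A *skew matrix in $X$* is a skew-symmetric matrix $B(X)$ whose entries are polynomials in $X$ with rational coefficients. We call $X'=B(X)X$ a *skew system*. To express division in this form we use
$$\mathsf C(q)=\Big(\frac{1-q^2}{1+q^2},\frac{2q}{1+q^2}\Big),\qquad \mathsf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
If $q$ is a complex function avoiding $\pm\mathrm i$ and $U=\mathsf C(q)$, then
$$U'=(1+U_1)\,q'\,\mathsf JU,\qquad \frac1{1+q^2}=\frac{1+U_1}2,\qquad \frac q{1+q^2}=\frac{U_2}2. \tag{2}$$

## 3 Carleman embedding

### 3.1 Truncation and convergence time

Following [11], let $A^j_j$ and $A^j_{j+1}$ be the sums of the $j$-fold products $I\otimes\cdots\otimes F\otimes\cdots\otimes I$ over all positions of $F$, with $F=F_1$ and $F=F_2$ respectively. The truncation of order $N$ is
$$\hat y_j'=A^j_j\hat y_j+A^j_{j+1}\hat y_{j+1},\qquad \hat y_j(0)=x_0^{[j]}\quad(1\le j\le N),\qquad \hat y_{N+1}=0.$$
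Put $\hat x_N=\hat y_1$ and $\varepsilon_N=x-\hat x_N$.

**Definition 3.1.** The *convergence time* $\mathcal T(x_0)$ is the supremum of the $T$ such that $x$ exists on $[0,T]$ and $\limsup_N\|\varepsilon_N\|_T^{1/N}<1$.

### 3.2 Expansion in the amplitude

Let $x(t,\lambda)$ be the solution with initial value $\lambda x_0$, for $\lambda\in\mathbb C$. The set of $\lambda$ for which it exists on $[0,T]$ is open and contains $0$, and $x$ is holomorphic in $\lambda$ there. Write $x(t,\lambda)=\sum_{j\ge1}a_j(t)\lambda^j$ near $0$. Then $a_1(t)=e^{tF_1}x_0$ and
$$a_j'=F_1a_j+\sum_{k+l=j}F_2(a_k\otimes a_l),\qquad a_j(0)=0\quad(j\ge2). \tag{3}$$

The blocks $x(t,\lambda)^{[j]}$ satisfy the untruncated equations, and the block of order $N+1$ is $O(\lambda^{N+1})$. Their Taylor polynomials of degree $N$, evaluated at $\lambda=1$, therefore solve the truncated system. This gives the known identity (see [9, Lemma 23])
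$$\hat x_N=a_1+\dots+a_N. \tag{4}$$
The *rate* on $[0,T]$ is $\varrho(T)=\limsup_j\|a_j\|_T^{1/j}$.

### 3.3 Reduction to the quadratic case

Call (1) *damped conservative* if $F_1$ is diagonal with negative integer entries and $x^{\mathsf T}F_2x^{[2]}=0$ for all $x$. Every real solution of such a system satisfies $|x(t)|\le e^{-t}|x_0|$.

Torres de Lizaur [20] embeds polynomial flows on spheres into energy-conserving quadratic systems. We need a version that includes damping and keeps track of the amplitude.

**Proposition 3.2.** *Let $B_1,\dots,B_m$ be skew matrices in $X$ of degree at most $D$, where $D\ge2$. There is a rational damped conservative system with the following property. For every $\lambda\in\mathbb C$, if*
$$X'=\lambda\sum_{l=1}^me^{-lt}B_l(X)X, \tag{5}$$
*then the blocks $x_l=\lambda e^{-lt}(1,X)^{[D]}$, $1\le l\le m$, form a solution of that system.*

*Proof.* Let $Z=(1,X)^{[D]}$, and border each $B_l$ with a zero first row and column. Every monomial of degree at most $D$ in $X$ is a coordinate of $Z$, so we may write the entries of $B_l$ as linear forms in $Z$. Summing the $D$-fold products $I\otimes\cdots\otimes B_l\otimes\cdots\otimes I$ gives a skew-symmetric matrix $\mathcal B_l(Z)$, linear in $Z$, with $Z'=\lambda\sum_le^{-lt}\mathcal B_l(Z)Z$. Hence
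$$x_l'=-l\,x_l+\Big(\sum_{k=1}^m\mathcal B_k(x_k)\Big)x_l .$$
This system does not involve $\lambda$ and is damped conservative. ∎

If $X(0)$ does not depend on $\lambda$, these blocks are exactly $x(t,\lambda)$ for the initial state $x_0$ made of $m$ copies of $(1,X(0))^{[D]}$.

## 4 Main results

### 4.1 Approximation from below

For $T,R>0$ and $N\ge1$, put
$$\alpha_j=R^j\|a_j\|_T,\qquad \alpha=\sum_{j\le N}\alpha_j,\qquad \beta=\|F_2\|\sum_{\substack{k,l\le N\\k+l>N}}\alpha_k\alpha_l,$$
and consider the test
$$T\beta\,\exp\big(T\|F_1\|+T(2\alpha+1)\|F_2\|\big)<1. \tag{6}$$
By (4), it involves only the first $N$ truncations.

**Theorem 4.1.** *The following are equivalent:*

1. *$R\,\varrho(T)<1$;*
2. *the test (6) holds for some $N$;*
3. *$x(\cdot,\lambda)$ exists on $[0,T]$ for all $|\lambda|\le R$.*

*If (6) holds with $R>1$, then $\|\varepsilon_M\|_T\le R^{-M}/(R-1)$ for all $M\ge N$. Moreover, $\mathcal T(x_0)$ is the least lifespan of $x(\cdot,\lambda)$ over $|\lambda|\le1$. For rational data it is lower semicomputable, uniformly in the data.*

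This is an a posteriori argument of the kind used for the Navier–Stokes equations in [8, 17]. The proof is in Section 5.1.

### 4.2 A universal system

The main result is the converse.

**Theorem 4.2.** *There is a damped conservative system with rational coefficients that has the following property. From a program approximating $T\in[1,\infty]$ from below, one can compute a rational initial state $x_0$ such that*

1. *$\mathcal T(x_0)=T$;*
2. *for every $t>T$, the sequence $(\hat x_N(t))_N$ is unbounded.*

By the second assertion, these examples have the same convergence time if geometric convergence is replaced by uniform or pointwise convergence.

Multiplying the vector field by a positive integer divides $\mathcal T$ by that integer. So the two theorems show that **the convergence times of quadratic systems with rational data are exactly the lower semicomputable elements of $(0,\infty]$**.

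**Corollary 4.3.** *For the system of Theorem 4.2, with input $x_0\in\mathbb Q^n$:*

1. *Some input has an uncomputable convergence time.*
2. *No algorithm decides between $\mathcal T(x_0)=1$ and $\mathcal T(x_0)=\infty$, even given that one of them holds.*
3. *The property $\mathcal T(x_0)=\infty$ is $\Pi^0_2$-complete.*
4. *There is no computable function $N_0:\mathbb Q^n\to\mathbb N$ such that $\mathcal T(x_0)=\infty$ implies $\|\varepsilon_N(2)\|\le1$ for all $N\ge N_0(x_0)$.*

In particular, take any algorithm that always returns a guaranteed convergence time in $\mathbb Q\cup\{\infty\}$. On some input it returns at most $1$, although the truncations converge at all times. The proofs are in Sections 5.2 and 5.3.

### 4.3 Relationship between the time and the rate

For the initial states of Theorem 4.2, the solution $x(\cdot,\lambda)$ is global whenever $|\lambda|<1$. Thus $\varrho=1$ from time $T$ onwards. The divergence is subexponential in $N$, and any reduction of the amplitude restores convergence at all times. For a generic quadratic part, such a plateau is the only possible source of uncomputability.

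**Proposition 4.4.** *Suppose that $F_2z^{[2]}\ne0$ for every $z\in\mathbb C^n\setminus\{0\}$. Then $\varrho(T)$ can be computed to any precision from rational $F_1,F_2,x_0$ and $T>0$. Consequently, a finite $\mathcal T(x_0)$ is a computable number unless $\varrho=1$ on an interval of positive length.*

The proof is in Section 5.4.

### 4.4 Example

The damped conservative system
$$x_1'=-x_1-x_2^2,\qquad x_2'=-x_2+x_1x_2,\qquad x_0=(0,a),\quad a>0,$$
has the solutions
$$x(t,\lambda)=\lambda ae^{-t}\big(-\tanh(\lambda ar),\ \operatorname{sech}(\lambda ar)\big),\qquad r=1-e^{-t}.$$
By Theorem 4.1, $\mathcal T=\infty$ if $a\le\pi/2$, and $\mathcal T=-\ln(1-\pi/(2a))$ otherwise. For comparison, $T^*=\ln(1+1/a)$.

A negative logarithmic norm therefore does not by itself give convergence: in [11, Theorem 4.2] the ratio in the estimate must also be less than one. The first singularity here occurs at $\lambda=\pm\mathrm i$. The universal system carries out its computation at these same two amplitudes.

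## 5 Proofs

### 5.1 Proof of Theorem 4.1

If $R\varrho(T)<1$, the $\alpha_j$ decay geometrically. Then $\alpha$ stays bounded and $\beta\to0$ as $N\to\infty$, so (6) eventually holds.

Assume (6), and let $|\lambda|\le R$. By (3), the sum $\sum_{j\le N}a_j\lambda^j$ satisfies the differential equation up to a defect of norm at most $\beta$. Its difference $w$ from $x(\cdot,\lambda)$ vanishes at $t=0$. As long as $\|w\|\le1$,
$$\|w'\|\le\big(\|F_1\|+(2\alpha+1)\|F_2\|\big)\|w\|+\beta.$$
Gronwall's inequality and (6) give $\|w\|<1$ on all of $[0,T]$, which proves the third condition. Cauchy's estimates for $w$ give $\|a_j\|_T\le R^{-j}$ for $j>N$. Summing yields the error bound when $R>1$.

The third condition persists for slightly larger $R$ and $T$, by compactness. Cauchy's estimates then give the first.

By (4), the errors decay geometrically on $[0,T]$ exactly when these conditions hold with $R=1$. This identifies $\mathcal T(x_0)$ with the least lifespan. For rational data, the left side of (6) is computable from matrix exponentials. Searching over $N$ therefore enumerates the positive rationals $T<\mathcal T(x_0)$. ∎

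### 5.2 Proof of Theorem 4.2

We start from a polynomial system with prescribed lifespan and move it to a sphere. We then run it with a clock that depends on $\lambda$. At $\lambda=\pm\mathrm i$ the clock reaches infinity in finite time. Elsewhere in the unit disc it stays finite, inside a strip where the flow on the sphere is holomorphic.

#### 5.2.1 Prescribed lifespans

Let $\ell_\nu=\min\{2,\sup(E_\nu\cup\{1/2\})\}$. The following lemma is proved in Appendix A.

**Lemma 5.1.** *There is a polynomial map $p(y,\omega)$ with rational coefficients such that, for every $\nu\ge1$, the solution of $y'=p(y,1/\nu)$, $y(0)=0$, has lifespan $\ell_\nu$.*

From now on $\omega\in[0,1]$, and the constants of the construction are independent of $\omega$. We apply the Poincaré compactification. Fix $d\ge\max(1,\deg p)$, write $Y=(Y_0,\bar Y)$, and let $P=\big(0,\,Y_0^{d+1}p(\bar Y/Y_0,\omega)\big)$, which is a polynomial. For a rational $\delta>0$, consider the skew system
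$$\frac{dY}{d\sigma}=\delta\,(PY^{\mathsf T}-YP^{\mathsf T})Y,\qquad Y(0)=(1,0). \tag{7}$$
For real $\sigma$ the solution stays on the unit sphere. Since $dY_0/d\sigma=-\delta(P^{\mathsf T}Y)Y_0$, we have $0<Y_0\le1$ there. Put
$$g=Y_0^d,\qquad G(\sigma)=\delta\int_0^\sigma g .$$

The quotient $\bar Y/Y_0$ has derivative $\delta g\,p(\bar Y/Y_0,\omega)$, so it equals $y(G(\sigma))$. For $\omega=1/\nu$ this gives $G(\infty)\le\ell_\nu$. If the inequality were strict, the quotient would be bounded for $\sigma\ge0$. Then $Y_0$ would be bounded below, forcing $G(\infty)=\infty$. Hence
$$G(\infty)=\ell_\nu\qquad\text{for }\omega=1/\nu. \tag{8}$$

For $\delta=1$, local existence and compactness extend $Y$ holomorphically to a fixed strip around $\mathbb R$, with $Y$ and $g'/g$ uniformly bounded. Changing $\delta$ rescales $\sigma$. We fix $\delta$ so small that
$$Y\text{ is holomorphic},\quad 0<|g|\le2,\quad |\arg g|\le\pi/8\qquad\text{on }|\operatorname{Im}\sigma|<4. \tag{9}$$

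#### 5.2.2 The clock

Let $b(\sigma)=1-g(\sigma)\operatorname{sech}\sigma$. Then $b(0)=0$, and $0\le b<1$ on $\mathbb R$. For a parameter $c\in\mathbb C$, define $\sigma(s)$ by
$$\frac{d\sigma}{ds}=\frac{c\,(1+b)\operatorname{sech}\sigma}{\delta\,(1-cb^2)},\qquad\sigma(0)=0. \tag{10}$$
For $c\neq0$, set
$$\eta=\frac{1-c}c,\qquad k=\frac{\delta\cosh\sigma}{1+b},\qquad K(\sigma)=\int_0^\sigma k .$$
We have $1-cb^2=c\,\big(\eta+(1+b)g\operatorname{sech}\sigma\big)$. So (10) reads $ds/d\sigma=\delta g+\eta k$, that is,
$$G(\sigma)+\eta K(\sigma)=s. \tag{11}$$

For $c=1$, the clock reaches infinity at $s=G(\infty)$. For $c\neq1$, the exponentially growing term $\eta K$ slows it down. The next lemma, proved in Appendix B, shows that this term also controls $\operatorname{Im}\sigma$, however close $c$ is to $1$.

**Lemma 5.2.** *There is $\theta>0$ with the following property. Let $\omega\in[0,1]$, $|c|\le1$, $c\ne1$ and $\operatorname{dist}(c,[0,1])\le\theta$. Then the solution of (10) extends holomorphically to a neighbourhood of*
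$$\Sigma_c=\{s:\ 0\le\operatorname{Re}s\le2,\ \ |\operatorname{Im}s|\le\theta|1-c|\},$$
*and it satisfies $|\operatorname{Im}\sigma|<4$, $\cosh\sigma\ne0$ and $1-cb^2\ne0$ there.*

We now put the clock in skew form. Write $c=-\gamma^2$ and let
$$u=\tanh\sigma,\quad v=\operatorname{sech}\sigma,\quad U=\mathsf C(\gamma b),\qquad W=(Y,\omega,u,v,U).$$
The pair $(u,v)$ solves the skew system $du/d\sigma=v\cdot v$, $dv/d\sigma=-v\cdot u$. Both $b=1-Y_0^dv$ and $db/d\sigma$ are polynomials in $W$. By (2),
$$\frac{d\sigma}{ds}=-\frac{\gamma^2}{2\delta}(1+b)\,v\,(1+U_1),\qquad \frac{dU}{ds}=\gamma\,(1+U_1)\frac{db}{d\sigma}\frac{d\sigma}{ds}\,\mathsf JU .$$
Together with (7), this gives
$$\frac{dW}{ds}=\big(\gamma^2M_2(W)+\gamma^3M_3(W)\big)W \tag{12}$$
for two skew matrices $M_2,M_3$ in $W$. Since $b(0)=0$, the initial value $W(0)$ does not depend on $\gamma$. It is rational when $\omega$ is.

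#### 5.2.3 Dependence on the amplitude

We need a polynomial that sends the unit disc to the parameters allowed by Lemma 5.2. We use an odd variant of Barvinok's truncated logarithm [2, Section 2.2]. For $L\ge1$, let
$$\Gamma(z)=\frac1\Lambda\sum_{j=0}^L\frac{z^{2j+1}}{2j+1},\qquad \Lambda=\sum_{j=0}^L\frac1{2j+1},\qquad \gamma(\lambda)=\mathrm i\,\Gamma(-\mathrm i\lambda).$$
The polynomial $\gamma$ has real rational coefficients and vanishes at $0$. For $\lambda=\mathrm iz$ we have $c=\Gamma(z)^2$.

On the closed unit disc $|\Gamma|\le1$, with equality only at $z=\pm1$. The partial sums of $\sum_j\sin((2j+1)\varphi)/(2j+1)$ are uniformly bounded. By the maximum principle, $\operatorname{Im}\Gamma=O(1/\Lambda)$ on the disc. Since $\Lambda\to\infty$ with $L$, we can fix $L$ so that $\operatorname{dist}(c,[0,1])\le\theta$ for all $|\lambda|\le1$.

The only zeros of $1-c$ in the closed disc are simple zeros at $\lambda=\pm\mathrm i$. Hence
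$$|1+\lambda^2|\le C\,|1-c|\qquad(|\lambda|\le1). \tag{13}$$
With $m=3(2L+1)$, system (12) becomes $dW/ds=\sum_{j=1}^m\lambda^j\tilde M_j(W)W$, where the $\tilde M_j$ are skew matrices in $W$.

Proposition 3.2 allows only the first power of $\lambda$. We remove the others by a change of time. For a small rational $\kappa>0$, let
$$r=1-e^{-t},\qquad S(t,\lambda)=\int_0^r\frac{m\rho^{m-1}\,d\rho}{(1+\kappa^2\lambda^2\rho^2)^m}.$$
The function $S(t,\mathrm i)$ is real and strictly increasing, and its limit exceeds $1$. Uniformly for $t\ge0$ and $|\lambda|\le1$,
$$S(t,\lambda)=r^m\big(1+O(\kappa^2)\big),\qquad S(t,\lambda)-S(t,\mathrm i)=O\big(\kappa^2|1+\lambda^2|\big).$$
By (13), we can fix $\kappa<1$ so small that
$$S(t,\lambda)\in\Sigma_c\qquad(t\ge0,\ |\lambda|\le1), \tag{14}$$
where $\Sigma_1=[0,2]$.

Let $V=\mathsf C(\kappa\lambda r)$, so that $V(0)=(1,0)$. By (2), $V'=\lambda e^{-t}\kappa(1+V_1)\mathsf JV$, and for $1\le j\le m$,
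$$\lambda^j\,\partial_tS=\lambda\,m\kappa^{1-j}\,e^{-t}r^{m-j}\Big(\frac{V_2}2\Big)^{j-1}\Big(\frac{1+V_1}2\Big)^{m-j+1}.$$
Each $e^{-t}r^{m-j}$ is an integer combination of $e^{-t},\dots,e^{-mt}$. Therefore
$$X(t)=\big(W(S(t,\lambda)),\,V(t)\big)$$
solves a system of the form (5), and $X(0)$ does not depend on $\lambda$. Proposition 3.2 now gives a damped conservative system. It does not depend on $\omega$, which enters only through $x_0$, as a polynomial with rational coefficients.

#### 5.2.4 The convergence time

Take $\omega=1/\nu$. If $|\lambda|\le1$ and $\lambda\ne\pm\mathrm i$, then Lemma 5.2 and (14) show that $x(t,\lambda)$ exists for all $t\ge0$.

If $\lambda=\pm\mathrm i$, then $c=1$ and $G(\sigma)=S(t,\mathrm i)$. By (8), the solution exists while $S(t,\mathrm i)<\ell_\nu$. If $S(t,\mathrm i)$ increases to $\ell_\nu$, then $\sigma\to\infty$, $b\to1$, and $1+U_1=2/(1-b^2)\to\infty$. Theorem 4.1 gives
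$$\mathcal T(x_0)=\sup\{t:\ S(t,\mathrm i)<\ell_\nu\}. \tag{15}$$

Next fix $t>\mathcal T(x_0)$, so that $S(t,\mathrm i)>\ell_\nu$, and let $\lambda=\mathrm iz$ with $z\uparrow1$. Then $c$, $S$ and $\sigma$ are real and positive, and $0<\eta=O(1-z)$. By (11),
$$\eta K(\sigma)\ge S(t,\mathrm iz)-\ell_\nu,$$
and the right side has a positive limit. Since $K(\sigma)\le\delta e^\sigma$, we get $e^{-\sigma}=O(1-z)$. It follows that
$$\frac2{1+U_1}=1-cb^2\le\eta+2\operatorname{sech}\sigma=O(1-z).$$
The coordinate $\lambda e^{-t}U_1^2$ of $x(t,\lambda)$ therefore grows at least like $(1-z)^{-2}$.

On the other hand, $x(t,\lambda)=\sum_ja_j(t)\lambda^j$ throughout $|\lambda|<1$. If $(\hat x_N(t))_N$ were bounded, then $(a_j(t))_j$ would be bounded by (4), and the sum would be $O((1-z)^{-1})$. So $(\hat x_N(t))_N$ is unbounded.

Finally, fix a positive integer $t_0$ with $S(t_0,\mathrm i)\ge1/2$. The function $S(\cdot,\mathrm i)$ is computable, continuous and increasing. From a program for $T\in[1,\infty]$ we can thus compute $\nu$ with $\ell_\nu=S(t_0T,\mathrm i)\in[1/2,2]$. By (15), $\mathcal T(x_0)=t_0T$. Multiplying the vector field by $t_0$ completes the proof. ∎

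### 5.3 Proof of Corollary 4.3

For the first assertion, take an uncomputable lower semicomputable $T>1$.

For the second, attach to a Turing machine the program that prints $1$ and, if the machine halts, goes on to print every positive integer. The resulting initial state has $\mathcal T=\infty$ if the machine halts, and $\mathcal T=1$ otherwise.

For the third, $\mathcal T=\infty$ says that for every positive integer $T$ some finite computation verifies (6) with $R=1$. This is a $\Pi^0_2$ statement. It is hard for that class because a set of positive integers is infinite exactly when it is unbounded.

For the fourth, suppose that $N_0$ exists, and take the state attached to a machine above. If the machine halts, then $\|\hat x_N(2)-\hat x_{N_0}(2)\|\le2$ for all $N\ge N_0$. If it does not halt, Theorem 4.2 shows that this inequality fails for some $N\ge N_0$, which a search will find. The non-halting machines would then be enumerable, a contradiction. ∎

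### 5.4 Proof of Proposition 4.4

Theorem 4.1 enumerates the rationals above $\varrho(T)$. It remains to certify lower bounds.

The $a_j$ are entire by (3). Gronwall's inequality along rays, for small $\lambda$, and Cauchy's estimates give a computable $B$ with $\|a_j(t)\|\le B^j$ for complex $|t|\le2T$. For $0<\vartheta\le1$, let $\mathcal E_\vartheta$ be the filled ellipse with foci $0,T$ and major axis $T\cosh\vartheta$. The three-circles theorem, applied after the Joukowski map, gives
$$\sup_{\mathcal E_\vartheta}\|a_j\|\le\|a_j\|_T^{1-\vartheta}B^{j\vartheta}.$$

Take rationals $0<\varrho_1<\varrho_2$, and compute $\vartheta$ with $\varrho_1^{1-\vartheta}B^\vartheta<\varrho_2$. Suppose that $\varrho(T)\le\varrho_1$. For $|\lambda|\le1/\varrho_2$, the series $\sum_j a_j\lambda^j$ then converges on $\mathcal E_\vartheta$ to a solution. This solution is holomorphic on every disc of a computable radius $h$ centred on $[0,T]$.

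By the hypothesis on $F_2$, we can compute $\chi,M_0>0$ with $\|F_1z+F_2z^{[2]}\|\ge\chi\|z\|^2$ for $\|z\|\ge M_0$. Fix one of the discs, and let $\psi(r)$ be the maximum norm of the solution on the concentric disc of radius $r$. If $\psi(0)\ge M_0$, Cauchy's estimate for the derivative gives
$$\chi\,\psi(r)^2\le\psi(r+s)/s\qquad(r+s<h).$$
So $\psi$ at least doubles when $r$ increases by $2/(\chi\psi(r))$. Starting from $r=0$, these increments sum to at most $4/(\chi\psi(0))$, which must therefore be at least $h$.

Thus $\psi(0)\le M:=\max\{M_0,4/(\chi h)\}$, and consequently $\|a_j\|_T\le M\varrho_2^{\,j}$ for every $j$. A violation of this inequality certifies $\varrho(T)>\varrho_1$, and a violation exists whenever $\varrho(T)>\varrho_2$. Hence $\varrho(T)$ is computable.

The function $\varrho$ is nondecreasing. If it is not equal to $1$ on any interval of positive length, then $T>\mathcal T(x_0)$ is equivalent to $\varrho(T)>1$. So $\mathcal T(x_0)$ can also be approximated from above. ∎

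## 6 Conclusion

For rational quadratic systems, every time before the convergence time can be certified, together with an error bound. No general procedure can tell how much room for improvement remains, even when all real solutions decay exponentially. Three questions are left open.

- The universal system contains a universal Diophantine equation, and we have not estimated its dimension. What is the least dimension in which the convergence time can be uncomputable?
- The construction uses several damping rates. For $F_1=0$, the convergence time is the radius of convergence of the Taylor series of $x(t)$. Can that radius be uncomputable for rational data?
- Can the hypothesis on $F_2$ be dropped from Proposition 4.4? If so, an uncomputable convergence time would always come from a plateau of the rate.

## Appendix A. Proof of Lemma 5.1

We construct an increasing function with limit $\ell_\nu$ and use it as the time variable. Detecting integer points by sines and a polynomial weight is Richardson's device [19].

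**A supremum over a lattice.** The set of integer triples $(\nu,a,a')$ with $\nu\ge1$ and $a/(1+a'^2)<\ell_\nu$ is computably enumerable. Let $Q\in\mathbb Z[\xi_1,\dots,\xi_h]$ define it as in Section 2.2, and put
$$\Psi(\xi)=\frac{\xi_2}{1+\xi_3^2}-(1+\xi_2^2)\Big[Q(\xi)^2+(1+\xi_1^2)^2(\omega\xi_1-1)^2\Big].$$

Let $\omega=1/\nu$ and $\xi\in\mathbb Z^h$. If $\xi_1\ne\nu$, then $(1+\xi_1^2)|\xi_1-\nu|\ge|\xi_1-\nu|+|\xi_1|\ge\nu$. So the bracket vanishes when $Q(\xi)=0$ and $\xi_1=\nu$, and otherwise it is at least $1$, in which case $\Psi(\xi)<0$. The fractions $a/(1+a'^2)$ are dense in $\mathbb R$, so $\sup_{\mathbb Z^h}\Psi=\ell_\nu$.

The gradient of $\Psi$ grows polynomially, uniformly in $\omega\in[0,1]$. Hence there is a rational polynomial $\Pi\ge1$, independent of $\nu$, such that
$$\Psi(\xi)\le\ell_\nu+\Pi(\xi)\operatorname{dist}(\xi,\mathbb Z^h)\qquad(\xi\in\mathbb R^h).$$

**A search curve.** For $\tau\ge0$, let
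$$\xi_j(\tau)=\frac{\sin(\tau^j)}{\cos^2(\tau^j)+e^{-\tau}},\qquad 1\le j\le h.$$
By Weyl's criterion, the curve $(\tau,\dots,\tau^h)$ is equidistributed modulo $2\pi$. The function $\sin/\cos^2$ maps $(-\pi/2,\pi/2)$ homeomorphically onto $\mathbb R$. So $\xi(\tau)$ spends an infinite amount of time in every nonempty open subset of $\mathbb R^h$. Define
$$\Delta(\tau)=\Big(\sum_j\sin^2(2\xi_j\arctan\tau)+25\,\frac{1+|\xi|^2}{(1+\tau)^2}\Big)^{1/2},\qquad A(\tau)=\Psi(\xi)-2\,\Pi(\xi)\Delta .$$

We have $0<\pi-2\arctan\tau\le6/(1+\tau)$, and therefore
$$\operatorname{dist}(\xi_j,\mathbb Z)\le\tfrac12|\sin\pi\xi_j|\le\tfrac12|\sin(2\xi_j\arctan\tau)|+\frac{3|\xi_j|}{1+\tau}.$$
Thus $\Delta\ge\operatorname{dist}(\xi,\mathbb Z^h)$. Also $\Delta\ge e^{-\tau}$, so
$$A(\tau)\le\ell_\nu-e^{-\tau}. \tag{16}$$
When $\tau$ is large and $\xi(\tau)$ is close to a given lattice point, $\Delta$ is small. Hence, for every $\ell<\ell_\nu$, the set $\{\tau:A(\tau)>\ell\}$ has infinite measure.

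**An increasing function with the right limit.** Let
$$s'=\tfrac14\exp\big(\tau^2(A-s)-\tau\big),\qquad s(0)=0 .$$
Initially $s<\ell_\nu-\frac13e^{-\tau}$. At a first contact with this barrier, (16) would give $s'\le\frac14e^{-\tau}$, which is less than the slope of the barrier. This is impossible. So $s$ exists for all $\tau\ge0$ and increases to a limit $s_\infty\le\ell_\nu$.

Suppose that $s_\infty<\ell<\ell_\nu$. Then $s'\ge1$ at all large $\tau$ with $A(\tau)>\ell$. These times have infinite measure, contradicting the boundedness of $s$. Hence $s_\infty=\ell_\nu$.

**Polynomial form.** We introduce auxiliary variables in the standard way [7]. Let $y$ consist of
$$\tau,\ \ s,\ \ e^{-\tau},\ \ \arctan\tau,\ \ \frac1{1+\tau},\ \ \frac1{1+\tau^2},\ \ \frac1{\cos^2(\tau^j)+e^{-\tau}},\ \ \frac1{1+\xi_3^2},\ \ \Delta^{\pm1},\ \ (s')^{\pm1},$$
together with the sines and cosines of $\tau^j$ and of $2\xi_j\arctan\tau$. By the chain rule, $dy/d\tau$ is a polynomial in $(y,\omega)$ with rational coefficients. Since $\xi(0)=0$, $\Delta(0)=5$ and $s'(0)=1/4$, the vector $y(0)$ is rational and independent of $\omega$.

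Multiplying the vector field by the coordinate $1/s'$ makes $s$ the time variable. The resulting solution exists on $[0,\ell_\nu)$, and its coordinate $\tau$ tends to infinity at $\ell_\nu$. A rational translation moves the initial value to $0$. ∎

## Appendix B. Proof of Lemma 5.2

All choices below are uniform in $\omega\in[0,1]$, by (9) and compactness.

**Parameters near $1$.** Since $|c|\le1$, we have $|\arg(1-c)|\le\pi/2$ and $|\eta|\ge|1-c|$. For $c$ close to $1$, therefore, $\eta$ is small and $\varphi=\arg\eta$ satisfies $|\varphi|\le2\pi/3$. We shall invert $H=G+\eta K$ over the half-strip
$$\Sigma=\{s:\ \operatorname{Re}s\ge0,\ |\operatorname{Im}s|\le|\eta|\},$$
which contains $\Sigma_c$ for every $\theta\le1$.

We take integrals first along the real axis and then vertically. By (9), $\operatorname{Re}g>0$, and so
$$\operatorname{Im}G(\sigma)\ \text{ has the sign of }\ \operatorname{Im}\sigma. \tag{17}$$
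As $\operatorname{Re}\sigma\to+\infty$ with $|\operatorname{Im}\sigma|\le3$,
$$1+b=2+O(e^{-\operatorname{Re}\sigma}),\qquad k=\tfrac\delta4e^\sigma+O(1),\qquad K=\tfrac\delta4e^\sigma+O(\operatorname{Re}\sigma).$$
Choose $M\ge2$ with $\delta e^M\ge64$ such that, for $\operatorname{Re}\sigma\ge M$ and $|\operatorname{Im}\sigma|\le3$,
$$|1+b|\ge1,\qquad|\arg(ke^{-\sigma})|\le\frac\pi{16},\qquad\Big|K-\frac\delta4e^\sigma\Big|\le\frac\delta{32}|e^\sigma|. \tag{18}$$
Choose $0<h<\pi/12$ such that $\cosh\sigma$ and $1+b$ are bounded away from zero on the rectangle
$$\mathcal R_0=\{-h\le\operatorname{Re}\sigma\le M,\ |\operatorname{Im}\sigma|\le h\}.$$
Put $h_+=\max(0,-\varphi)+\pi/12$ and $h_-=\min(0,-\varphi)-\pi/12$, and let
$$\mathcal R_1=\{\operatorname{Re}\sigma\ge M,\ h_-\le\operatorname{Im}\sigma\le h_+\},\qquad\mathcal R=\mathcal R_0\cup\mathcal R_1.$$
On $\mathcal R_1$, both $|\operatorname{Im}\sigma|$ and $|\varphi+\operatorname{Im}\sigma|$ are at most $3\pi/4$. The following three properties hold for all sufficiently small $\eta\neq0$ with $|\varphi|\le2\pi/3$.

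*(i) $H'$ has no zero in $\mathcal R$.* We have $H'=\delta g+\eta k$. On $\mathcal R_0$ the first term is bounded away from zero and the second is small. On $\mathcal R_1$ their arguments have absolute values at most $\pi/8$ and $13\pi/16$, so the terms cannot cancel.

*(ii) $|H(\sigma)|\to\infty$ as $\sigma\to\infty$ in $\mathcal R$.* Indeed, $G$ grows at most linearly, while $|\eta K|$ grows exponentially.

*(iii) $H(\partial\mathcal R)$ does not meet $\Sigma$.* On the upper ray of $\partial\mathcal R$, we have $\operatorname{Im}\sigma>0$ and $\varphi+\operatorname{Im}\sigma\in[\pi/12,3\pi/4]$. The sine of this angle exceeds $1/4$. By (17) and (18),
$$\operatorname{Im}H\ge\operatorname{Im}(\eta K)\ge|\eta|\,|e^\sigma|\Big(\frac\delta{16}-\frac\delta{32}\Big)\ge2|\eta|.$$
Likewise $\operatorname{Im}H\le-2|\eta|$ on the lower ray.

On the rest of $\partial\mathcal R$, the function $K$ is bounded independently of $\eta$. That part of the boundary lies in the fixed compact set
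$$\{-h\le\operatorname{Re}\sigma\le M,\ h\le|\operatorname{Im}\sigma|\le3\}\ \cup\ \{\operatorname{Re}\sigma=-h,\ |\operatorname{Im}\sigma|\le h\}.$$
By (17) and $G(-h)<0$, the image of this set under $G$ has positive distance from $[0,\infty)$. This gives (iii) for small $\eta$.

By (i)–(iii), the map $H:\mathcal R\cap H^{-1}(\Sigma)\to\Sigma$ is a proper local homeomorphism, hence a covering. Since $\Sigma$ is simply connected and $H(0)=0$, there is an inverse branch $\sigma(s)\in\mathcal R$ with $\sigma(0)=0$, holomorphic near $\Sigma$. Along it, $\cosh\sigma\ne0$ and $1-cb^2=cH'/k\ne0$. It satisfies (11), and therefore (10). This proves the lemma for $0<|1-c|\le\theta_1$, for some $\theta_1\in(0,1)$.

**The remaining parameters.** For real $c\in[0,1-\theta_1/2]$, we have $1-cb^2\ge\theta_1/2$ on the real line. The right side of (10) is then bounded there, so the real solution exists for $0\le s\le2$.

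By holomorphic dependence and compactness, there is $0<\theta\le\theta_1/2$ such that the solution extends, with the three required properties, to all $c$ within $\theta$ of this interval and all $s$ within $2\theta$ of $[0,2]$. This covers $\Sigma_c$ for every admissible $c$ with $|1-c|>\theta_1$. ∎
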